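# How Much of the Deterministic Linear Programming Gap Can a Tractable Bound Close in Network Revenue Management with No-Shows?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal, Talluri and Topaloglu (2012) use a randomized linear program to tighten the deterministic linear programming bound for network revenue management with product-specific no-shows. We ask how much of the gap between the deterministic bound and the optimal expected profit a tractable upper bound can be guaranteed to close. The guarantee only has to hold once capacities and demands are scaled by a factor that is polynomially large in the size and conditioning of the instance. With arbitrary denied boarding penalties, we show that no polynomial time bound guarantees any positive fraction unless P = NP. When the deterministic linear program is nondegenerate and local passengers are the cheapest to deny, we find the exact threshold. It is $2\rho^{1/4}/(1+\sqrt\rho)$, where the no-show probabilities lie in a fixed interval whose endpoints have ratio $\rho$. An explicit linear program guarantees every smaller fraction. Guaranteeing a larger one is NP-hard, even with stationary demand and itineraries of at most three legs. Both lower bounds hold without any complexity assumption for polynomial size linear programming relaxations whose constraints do not depend on the fares and penalties.

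**Keywords:** Network revenue management, overbooking, no-shows, upper bounds, hardness of approximation, extended formulations.

## Introduction

An airline that overbooks its network cannot compute its optimal expected profit, so it judges a booking policy against an upper bound. The usual choice is a deterministic linear program, which replaces demands and show-ups by their means. Kunnumkal, Talluri and Topaloglu (2012), henceforth KTT, propose a randomized linear program that retains both sources of randomness. They prove that their bound is at least as tight as the deterministic one. They also prove that both exceed the optimal profit by $O(\sqrt\kappa)$ when capacities and demands are multiplied by $\kappa$.

These results do not say what fraction of the deterministic bound's error is removed, or what fraction a better method could remove. In this paper, we find the largest fraction that a tractable method can guarantee.

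The answer comes from a concavity created by product-specific no-shows. The variance of the number of show-ups on a leg is linear in the bookings, but the resulting cost grows like the square root of the variance. The airline therefore prefers to keep reliable and unreliable passengers on different legs. A linear program can price this segregated arrangement correctly by replacing the square root with a chord. We show that it is hard to tell a network that permits complete segregation from one that forces the worst possible mixture on almost all of its valuable legs. Hence no tractable method has a better guarantee than the chord.

Our contributions are as follows. 1) We add linear inequalities to the deterministic linear program and obtain an upper bound that is valid for arbitrary fares and penalties. We call an instance regular if it is nondegenerate and local passengers are the cheapest to deny. On regular instances with large capacities, our bound closes every fraction of the gap below

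$$K=\frac{2\rho^{1/4}}{1+\sqrt\rho},$$

where $\rho$ is the ratio of the largest to the smallest allowed no-show probability. Show-up probabilities between 0.7 and 0.9 give $K\approx0.963$. The randomized linear program guarantees no positive fraction on this class. 2) We prove that closing any fraction above $K$ on regular instances is NP-hard. 3) Without the condition on the penalties, we prove that closing any positive fraction is NP-hard, even when all products have the same no-show probability. 4) We prove that a linear programming relaxation that breaks either barrier, with constraints independent of the fares and penalties, needs $2^{m^{\Omega(1)}}$ constraints on some networks with $m$ legs.

## 1 Related work

The deterministic linear program with overbooking is due to Bertsimas and Popescu (2003), and Erdelyi and Topaloglu (2009) prove that it is an upper bound. KTT is the closest work to ours. Karaesmen and van Ryzin (2004) prorate the denied boarding penalties over the legs, and our regular instances are ones where such a proration is accurate. Dai, Kleywegt and Xiao (2019) obtain policies with square root loss on networks with cancellations and no-shows. Freund and Zhao (2023) obtain bounded loss against a clairvoyant who knows the arrivals, for one leg with a common penalty and stationary demand. We know of no earlier result that guarantees a fraction of the gap on an overbooked network, or that limits this fraction for all tractable bounds.

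Several of our tools are borrowed. Bounding a concave cost by chords is classical; see Falk and Soland (1969), and Magnanti and Stratila (2012) for piecewise linear approximation guarantees. The calculation that produces $K$ is the one behind the Kantorovich inequality. Our policy corrects a static rule once, as in Reiman and Wang (2008), and our nondegeneracy condition is of the kind used by Jasin and Kumar (2012). The normal approximation is from Goldstein (2010).

For the lower bounds, we use theorems of Håstad (2001), Raz (1998) and Kothari, Meka and Raghavendra (2017). Bellare and Rogaway (1995) use two-prover games to prove hardness for nonconvex programs over polytopes. Indexing tests by biased random sets of labels follows Dinur and Safra (2005). The rings that shorten our itineraries come from the reduction to three-dimensional matching in Garey and Johnson (1979). Braun, Pokutta and Zink (2015) develop reductions that transfer lower bounds on the size of linear programs.

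Section 2 gives the model. Section 3 defines the gap and the classes of instances. Section 4 develops the new upper bound, and Section 5 proves the lower bounds.

## 2 Problem Formulation

We use the scaled model of KTT. There are $m$ legs and $n$ products. We set $a_{ij}=1$ if product $j$ uses leg $i$ and $a_{ij}=0$ otherwise. A product that uses one leg is *local*. At scale $\kappa$, leg $i$ has capacity $C_i=\kappa c_i$, where $c_i$ is a positive integer, and the horizon consists of $\tau$ blocks of $\kappa$ periods.

Each period has at most one request, independently of the other periods. In block $t$, product $j$ is requested with probability $p_{jt}$. An accepted request pays $f_j$ and shows up with probability $q_{jt}$, independently of everything else. At departure, the airline observes the show-ups and denies boarding until every leg is within capacity. Denying a passenger of product $j$ costs $\theta_j$, where $0\le f_j\le\theta_jq_{jt}$. A policy specifies both the acceptances and the denials, and $V$ denotes the optimal expected profit. An instance is *stationary* if $p_{jt}$ and $q_{jt}$ do not depend on $t$.

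We fix rationals $0<r_0\le r_1<1$ and assume that every no-show probability $1-q_{jt}$ lies in $[r_0,r_1]$. With $\rho=r_1/r_0$, we have

$$K=\frac{2(r_0r_1)^{1/4}}{\sqrt{r_0}+\sqrt{r_1}}.$$

For vectors $y=\{y_{jt}\}$ of bookings and $w=\{w_j\}$ of denials, define

$$M_i(y)=\sum_{j,t}a_{ij}q_{jt}y_{jt},\qquad \sigma_i^2(y)=\sum_{j,t}a_{ij}q_{jt}(1-q_{jt})y_{jt},\qquad W_i(w)=\sum_ja_{ij}w_j,$$

$$\mathsf{Prof}(y,w)=\sum_{j,t}f_jy_{jt}-\sum_j\theta_jw_j.$$

Let $X_{jt}$ be the number of requests for product $j$ that a policy accepts in block $t$. Given $X$, the number $Y_i$ of show-ups on leg $i$ is a sum of independent Bernoulli variables with mean $M_i(X)$ and variance $\sigma_i^2(X)$. The *point of a policy* is the pair $(y,w)$ of its expected bookings and expected denials. Its expected profit is $\mathsf{Prof}(y,w)$.

## 3 Deterministic Linear Program

The deterministic linear program is

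$$z_{DLP}=\max\Big\{\mathsf{Prof}(y,w):\ M_i(y)-W_i(w)\le C_i,\ \ 0\le y_{jt}\le\kappa p_{jt},\ \ 0\le w_j\le\sum_tq_{jt}y_{jt}\quad\forall i,j,t\Big\}.\tag{1}$$

The point of every policy is feasible, so $V\le z_{DLP}$. We call $z_{DLP}-V$ the *gap*.

We measure the size and conditioning of an instance by one number $\Delta$. An instance is *$\Delta$-nondegenerate* if $m,n,\tau,c_i,\theta_j$ and $1/\theta_j$ are at most $\Delta$, and problem (1) with $\kappa=1$ has an optimal solution $(y^*,0)$ and optimal capacity multipliers $\mu$ with the following two properties.

**(a)** The set $I$ of legs filled by $y^*$ is nonempty. We have $\mu_i\ge1/\Delta$ for $i\in I$, and $M_i(y^*)\le c_i-1/\Delta$ for $i\notin I$.

**(b)** Let $J=\{j:1/\Delta\le y^*_{j\tau}\le p_{j\tau}-1/\Delta\}$. The matrix $(a_{ij}q_{j\tau})_{i\in I,j\in J}$ has a right inverse $\Gamma$ with entries in $[-\Delta,\Delta]$.

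Property (b) says that the partly accepted products can adjust the loads on the full legs. It does not require $y^*$ to be unique. The instance is *$\Delta$-regular* if the following also holds.

**(c)** Each leg $i\in I$ has a designated local product $j$ with $\sum_ty^*_{jt}\ge1/\Delta$. Its penalty, denoted by $\gamma_i$, is at least $\mu_i+1/\Delta$. Every product $j$ satisfies $\theta_j\ge\sum_{i\in I}a_{ij}\gamma_i$.

The last inequality holds, for example, when penalties are additive over the legs.

A bound $z$ *closes the fraction $\alpha$* on a class of nondegenerate or regular instances if there is a polynomial $P$ such that

$$V\le z\le z_{DLP}-\alpha\,(z_{DLP}-V)\tag{2}$$

for every instance in the class with parameter $\Delta$ and every $\kappa\ge P(\Delta)$. The bound is *tractable* if it can be computed in time polynomial in $\kappa$ and the encoding length of the instance.

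A *linear programming relaxation* is a polyhedron in the variables $(y,w)$ and any auxiliary variables, whose projection contains the point of every policy. The polyhedron may depend arbitrarily on all data other than the fares and penalties. Its bound is the maximum of $\mathsf{Prof}(y,w)$, and its *size* is its number of inequalities. Problem (1) is an example.

## 4 A Linear Program with Variance Cuts

Let $G$ be a standard normal variable with density $\phi$ and distribution function $\Phi$. Define $h(\beta)=\phi(\Phi^{-1}(\beta))$, with $h(0)=h(1)=0$. We start with two observations.

**Lemma 1** *Let $Y$ be a sum of independent $[0,1]$-valued variables, with mean $M$ and variance $\sigma^2$, and let $C$ be real.*

*1) For every 1-Lipschitz function $\psi$, we have $|\mathbb E\psi(Y)-\mathbb E\psi(M+\sigma G)|\le1$.*

*2) For $\beta\in[0,1]$, we have $\mathbb E[M+\sigma G-C]^+\ge\beta(M-C)+h(\beta)\sigma$, with equality if $M-C=\sigma\Phi^{-1}(\beta)$.*

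*3) We have $\mathbb E|Y-C|\ge\sqrt{2/\pi}\,\sigma-1$.*

**Proof** We may assume $\sigma>0$. By Theorem 1.1 of Goldstein (2010), the difference in the first part is at most $\sigma^{-2}$ times the sum of the third absolute central moments of the summands. Each such moment is at most the corresponding variance. The second part follows by integrating $M+\sigma G-C$ over the event $G>-\Phi^{-1}(\beta)$. The third part follows from the first, since $\mathbb E|M+\sigma G-C|\ge\sigma\mathbb E|G|$. □

Our linear substitute for the standard deviation is

$$s_i(y)=\frac{\sigma_i^2(y)+\sqrt{r_0r_1}\,M_i(y)}{(\sqrt{r_0}+\sqrt{r_1})\sqrt{C_i}}.$$

**Lemma 2** *For $y\ge0$, we have $K\sigma_i(y)\sqrt{M_i(y)/C_i}\le s_i(y)\le\sigma_i(y)\sqrt{M_i(y)/C_i}$.*

**Proof** Write $\sigma_i^2(y)=rM_i(y)$ with $r\in[r_0,r_1]$. It suffices to show that

$$2(r_0r_1)^{1/4}\sqrt r\le r+\sqrt{r_0r_1}\le(\sqrt{r_0}+\sqrt{r_1})\sqrt r.$$

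The first inequality compares the geometric and arithmetic means. The second is equivalent to $(\sqrt r-\sqrt{r_0})(\sqrt r-\sqrt{r_1})\le0$. □

Let $z_{CUT}$ be the optimal value of problem (1) with the additional constraints

$$(1+C_i^{-1/2})\,W_i(w)\ge\beta\,(M_i(y)-C_i)+h(\beta)\,s_i(y)-1\qquad\forall i,\ \ \beta\in\{0,1/C_i,2/C_i,\dots,1\}.\tag{3}$$

These constraints do not involve the fares or penalties. The next result does not need (a)–(c).

**Proposition 3** *The point of every policy satisfies (3). Hence $V\le z_{CUT}\le z_{DLP}$.*

**Proof** Fix a leg, drop its index and condition on $X$. The expected number of denials on the leg is at least $u=\mathbb E[Y-C]^+$. Lemma 1 gives $u\ge\beta(M-C)+h(\beta)\sigma-1$. By Lemma 2, the inequality $\sigma\le\sqrt M$ and Jensen's inequality,

$$s-\sigma\le\sqrt M\,\big[\sqrt{M/C}-1\big]^+\le[M-C]^+/\sqrt C\le u/\sqrt C.$$

Since $h\le1$, we obtain $(1+C^{-1/2})u\ge\beta(M-C)+h(\beta)s-1$. The right side is affine in $X$, so taking expectations gives (3). □

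To obtain rational data, we can round the coefficients so that each constraint in (3) changes by at most one on the feasible set of (1), and then relax it by one. This does not affect any argument below. Thus $z_{CUT}$ is a tractable bound given by a relaxation of polynomial size. We prove its guarantee in Appendix A.

**Proposition 4** *There is a polynomial $P$ such that every $\Delta$-regular instance with $\kappa\ge P(\Delta)$ has a policy, computable in polynomial time, whose expected profit $V'$ satisfies*

$$z_{DLP}-z_{CUT}\ge K\,(z_{DLP}-V')-P(\Delta)\,\kappa^{3/8}.$$

*Moreover, $z_{DLP}-V\ge\sqrt\kappa/P(\Delta)$. Consequently, $z_{CUT}$ closes every fraction $\alpha<K$ on regular instances.*

The randomized linear program has no such guarantee, because it may accept a fraction of each request and thereby diversify the no-shows. Consider one leg and one product that is requested in every period. Let the load factor be $\zeta=q\tau/c>1$ and the fare be $f=\theta q/2$. This instance is regular. By Lemma 1, booking $X$ requests loses

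$$\tfrac\theta2\,\mathbb E|Y-C|\ge\tfrac\theta2\max\Big\{|qX-C|,\ \sqrt{2q(1-q)X/\pi}-1\Big\}$$

relative to $z_{DLP}$. The gap is therefore at least $\theta\sqrt{(1-q)C/(2\pi)}-O(1)$. The randomized linear program can accept the fraction $1/\zeta$ of every request, which gives a load with mean $C$ and variance $(1-q)C/\zeta$. By Lemma 1 again, it closes at most the fraction $1/\sqrt\zeta+o(1)$ as $\kappa\to\infty$.

## 5 Limits on Tractable Upper Bounds

We say that a fraction $\alpha$ is *out of reach* on a class of instances if both of the following hold.

- No tractable bound closes the fraction $\alpha$ on the class, unless P = NP.
- Every linear programming relaxation that closes the fraction $\alpha$ on the class has size $2^{m^{\Omega(1)}}$ on a sequence of instances with $m\to\infty$ and with $\Delta$ and $\kappa$ polynomial in $m$.

The next two propositions are our main results. The first shows that the constant in Proposition 4 is optimal. The second shows that no positive constant survives without property (c).

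**Proposition 5** *Let $r_0<r_1$. Every $\alpha>K$ is out of reach on the regular stationary instances with no-show probabilities in $\{r_0,r_1\}$, additive penalties and at most three legs per product.*

**Proposition 6** *Every $\alpha>0$ is out of reach on the nondegenerate stationary instances in which all products have no-show probability $r_0$.*

We prove both with one construction. A *formula* $F$ is a list of clauses on $N$ Boolean variables, where each clause is a disjunction of three literals on distinct variables. Let $\mathrm{val}_F(x)$ be the fraction of clauses satisfied by the assignment $x$. We call $F$ *far* if $\mathrm{val}_F(x)\le9/10$ for all $x$. We use three published results.

**(F1)** It is NP-hard to distinguish satisfiable formulas from far formulas (Håstad 2001).

**(F2)** There is a sequence $\epsilon_k\to0$ with the following property. If a two-prover one-round game has value at most $29/30$ and at most eight possible answers per prover, then its $k$-fold parallel repetition has value at most $\epsilon_k$ (Raz 1998).

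**(F3)** For every $\epsilon>0$, there is $\epsilon'>0$ such that the following holds for infinitely many $N$. Suppose that a polytope contains a point for each assignment $x$. Suppose also that each formula $F$ has an affine function that equals $\mathrm{val}_F(x)$ at the point of every $x$, and is at most $1-\epsilon$ on the polytope when $F$ is far. Then the polytope has at least $2^{N^{\epsilon'}}$ facets. This is Theorem 1.2 of Kothari, Meka and Raghavendra (2017), applied to the lower bounds of Grigoriev (2001) and Schoenebeck (2008), as in their Corollary 1.3.

### 5.1 Construction of the Networks

Fix an integer $k\ge1$ and a rational $\delta\in(0,1)$. We build Network 1 for Proposition 5 and Network 2 for Proposition 6. In Network 2, we take $\delta=1/2$.

**A linear system.** Let $u$ range over all $k$-tuples of variables, with labels $b\in\{0,1\}^k$. Let $v$ range over all $k$-tuples of possible clauses on the $N$ variables, with labels $g\in\{0,1\}^{3k}$. A label assigns a truth value to each occurrence of a variable in the tuple. A vector $e\in\{1,2,3\}^k$ selects one position in each clause. It gives a tuple of variables $v_e$ and a label $g_e\in\{0,1\}^k$. Consider the following rows in nonnegative unknowns $\xi$:

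$$\sum_b\xi_{ub}=1\qquad\forall u,\ \forall S\subseteq\{0,1\}^k,\tag{4}$$

$$\sum_g\xi_{vg}=1\qquad\forall v,\tag{5}$$

$$\sum_{g:\,g_e=b}\xi_{vg}+\sum_{b'\ne b}\xi_{v_eb'}=1\qquad\forall v,e,b.\tag{6}$$

Row (4) is deliberately repeated once for each set $S$. Every row has at most $2^{3k}$ unknowns. An assignment $x$ gives a zero-one solution $\xi^x$, in which each tuple takes the label induced by $x$.

**Legs and products.** We create one leg for each row. The legs $(u,S)$ for the rows in (4) are the *test legs*.

In Network 1, an unknown has one *carrier* product for each row in which it appears, and this carrier uses the leg of that row. Network 2 differs only in that the carriers of $\xi_{ub}$ on the test legs are merged into two products. The *upper carrier* uses all legs $(u,S)$ with $b\in S$, and the *lower carrier* uses all legs $(u,S)$ with $b\notin S$.

In both networks, an unknown with $\ell$ carriers receives $2\ell$ further legs, numbered modulo $2\ell$, and $\ell$ *spacer* products. Its carrier number $s$ also uses legs $2s-1$ and $2s$. Its spacer number $s$ uses legs $2s$ and $2s+1$. Finally, every leg receives one local product.

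The number $m$ of legs is at least $N$ and is polynomial in $N$, and $n\le2m$. In Network 1, each product uses at most three legs.

**Capacities and probabilities.** In Network 1, the carrier of $\xi_{ub}$ on the test leg $(u,S)$ has no-show probability $r_1$ if $b\in S$. All other products in both networks have no-show probability $r_0$.

Set $c_i=m^2+1$ and $\tau=\lceil2m^2n/(1-r_1)\rceil$. The request probability is $2/(\tau q_j)$ for a local product and $2m^2/(\tau q_j)$ for any other product. These probabilities sum to at most one. We take $\kappa\ge m^8$ and write $H=\kappa m^2$. Every leg then has capacity $C=H+\kappa$. The expected number of requests is $2\kappa/q_j$ for a local product and $2H/q_j$ otherwise.

The *plan* of a solution $\xi$ of (4)–(6) prescribes expected numbers of show-ups. A carrier of an unknown with value $\xi'$ gets $H\xi'$, a spacer of that unknown gets $H(1-\xi')$, and each local product gets $\kappa$. Every plan fills every leg exactly.

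**Fares and penalties.** Only this part depends on $F$. Draw $v$ by taking $k$ independent uniform clauses of $F$, and draw $e$ uniformly. Let $\omega_v$ and $\omega_u$ be the distributions of $v$ and $v_e$.

Let $d_{vg}$ be $\omega_v$ times the fraction of the clauses of $v$ that $g$ falsifies. Set $d_j=d_{vg}$ if $j$ is the carrier of $\xi_{vg}$ on row (5), and $d_j=0$ for all other products. Write $d(y)=\sum_{j,t}d_jq_jy_{jt}$.

Let $\Pr(S)=\delta^{|S|}(1-\delta)^{2^k-|S|}$ and $\nu=m^{-2}$. Set $\mu_i=\nu+\omega_u\Pr(S)$ for the test leg $i=(u,S)$, and $\mu_i=\nu$ for all other legs. Choose any $\lambda\in[k^3/\sqrt H,\ \nu]$, an interval that is nonempty for large $N$, and set

$$f_j=q_j\Big(\sum_ia_{ij}\mu_i-\lambda d_j\Big).$$

In Network 1, let $\theta_j=2\sum_ia_{ij}\mu_i$. In Network 2, let $\theta_j=2\nu\sum_ia_{ij}$, plus a flat amount $2\omega_u$ if $j$ uses a test leg of $u$. In both cases, $0\le f_j\le\theta_jq_j$ and $\theta_j\ge\sum_ia_{ij}\mu_i$.

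**The loss identity.** Define $L_i=C-M_i(y)+2W_i(w)$. For each tuple $u$, define

$$\bar L_u=\sum_S\Pr(S)\,L_{uS}\quad\text{in Network 1},\qquad \bar L_u=C-\sum_S\Pr(S)\,M_{uS}(y)+2\bar W_u(w)\quad\text{in Network 2},$$

where $\bar W_u(w)$ is the sum of $w_j$ over the products that use a test leg of $u$. These affine functions do not depend on $F$. Substituting the fares and penalties gives

$$C\sum_i\mu_i-\mathsf{Prof}(y,w)=\lambda\,d(y)+\nu\sum_iL_i+\sum_u\omega_u\bar L_u.\tag{7}$$

If $y,w\ge0$ satisfy the capacity constraints, then $L_i\ge|M_i(y)-C|$ and $\bar L_u\ge\sum_S\Pr(S)L_{uS}$. All terms on the right of (7) are then nonnegative.

**Lemma 7** *We have $z_{DLP}=C\sum_i\mu_i$. Network 1 is $\Delta$-regular and Network 2 is $\Delta$-nondegenerate, where $\Delta$ is polynomial in $m$ and does not depend on $F$, $\lambda$ or $\kappa$.*

**Proof** Let each $\xi_u$ be uniform. Let each $\xi_v$ be uniform over the labels that make an odd number of literals true in every clause of $v$. Then $g_e$ is uniform for every $e$, so $\xi$ satisfies (4)–(6).

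Spread the plan of $\xi$ evenly over time and set $w=0$. The right side of (7) vanishes, so this solution is optimal. The multipliers $\mu$ are also optimal, since $f_j\le q_j\sum_ia_{ij}\mu_i$ and $\theta_j\ge\sum_ia_{ij}\mu_i$.

All legs are full and $\mu_i\ge\nu$, which gives (a). Half of the demand for each local product is accepted, and these products form a diagonal submatrix, which gives (b). In Network 1, property (c) holds with $\gamma_i=2\mu_i$. All the sizes and reciprocal margins involved are polynomial in $m$. □

In the rest of this section, $o(1)$ refers to $N\to\infty$ with $k,\delta,r_0,r_1$ fixed. It is uniform in $F$, $\kappa$ and $\lambda$.

### 5.2 Policies from Truth Assignments

Let $A=\sqrt{2/\pi}\,\big(\delta\sqrt{r_1}+(1-\delta)\sqrt{r_0}\big)$ for Network 1, and let $A=2$ for Network 2.

**Lemma 8** *For large $N$, every assignment $x$ has a policy, not depending on $F$ or $\lambda$, whose point satisfies*

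$$d(y)=H'\,(1-\mathrm{val}_F(x)),\qquad L_i\le\sqrt H\quad\forall i,\qquad\bar L_u\le(A+o(1))\sqrt H\quad\forall u.$$

*Here $H'\in[H-2,H]$ does not depend on $x$ or $F$.*

**Proof** In the plan of $\xi^x$, product $j$ has a planned number $T_j\in\{0,\kappa,H\}$ of show-ups. Each leg carries its local product and exactly one other product with $T_j>0$. The policy accepts the first $\lfloor T_j/q_j\rfloor$ requests for product $j$ and denies the show-ups of this product in excess of $T_j$. This respects all capacities.

Suppose $T_j>0$. The number of requests has mean $2T_j/q_j$ and variance at most its mean. We use the inequality

$$[x'-x'']^+\le (x')^2/(4x'')\qquad\text{for real }x'\text{ and }x''>0.\tag{8}$$

It shows that the expected shortfall from the booking limit is at most $1/2$. The expected number of show-ups therefore lies in $[T_j-2,T_j]$. It has the same value $H'$ for every booked carrier on a row in (5), which gives the formula for $d(y)$.

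Given the bookings, the show-ups of product $j$ have mean at most $T_j$ and variance at most $(1-q_j)T_j$. Lemma 1 gives $w_j\le\sqrt{(1-q_j)T_j/(2\pi)}+1$. Since $\kappa=o(H)$, a leg whose booked nonlocal product has no-show probability $r$ satisfies

$$L_i\le\big(\sqrt{2r/\pi}+o(1)\big)\sqrt H\le\sqrt H.$$

In Network 1, the leg $(u,S)$ has $r=r_1$ exactly when $S$ contains the label that $x$ gives to $u$. Such sets have total probability $\delta$, which proves the bound on $\bar L_u$. In Network 2, the test legs of $u$ carry two booked carriers and a bounded number of local products. Hence $\bar L_u\le(4/\sqrt{2\pi}+o(1))\sqrt H$, and $4/\sqrt{2\pi}<2$. □

### 5.3 The Gap for Far Formulas

Let $\bar r=\delta r_1+(1-\delta)r_0$ and $\chi_k=\epsilon_k+1/k$. Define

$$B_k=\min\Big\{k,\ \sqrt{2/\pi}\,\big(\sqrt{\bar r}-\sqrt{\chi_k/\bar r}\big)\Big\}\quad\text{for Network 1},\qquad B_k=\min\Big\{k,\ \sqrt{r_0/(2\pi\chi_k)}\Big\}\quad\text{for Network 2}.$$

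**Lemma 9** *If $F$ is far, then $z_{DLP}-V\ge(B_k-o(1))\sqrt H$.*

**Proof** Take any policy and condition on its bookings $X$. Its conditional loss relative to $z_{DLP}$ is given by (7), with $y=X$ and with $w$ equal to the conditional expected denials. This loss is nonnegative. By Chebyshev's inequality, with probability at least $1-m/\kappa$ no local product has more than $4\kappa/q_j$ bookings. It suffices to bound the conditional loss for such $X$. Since $B_k\le k$, we may also assume that this loss is less than $k\sqrt H$.

*Step 1: The bookings nearly solve the linear system.* By (7), for large $N$,

$$|M_i(X)-C|\le k\sqrt H/\nu\le\kappa\quad\forall i,\qquad d(X)\le k\sqrt H/\lambda\le H/k^2.$$

Call $q_j\sum_tX_{jt}/H$ the *volume* of product $j$. On every leg, the volumes of the nonlocal products sum to within $4/m^2$ of one. Consecutive carriers of an unknown each share a leg with the same spacer, so their volumes differ by at most $8/m^2$. All carriers of an unknown therefore agree in volume to within $8/m$.

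Let $\xi_{vg}$ be the volume of its carrier on row (5), and let $\xi_{ub}$ be the volume of any of its carriers. The rows have bounded length, so they hold up to $o(1)$. Rescale each $\xi_u$ and each $\xi_v$ by a factor $1+o(1)$ to make it a probability vector. We then have

$$\sum_{g:\,g_e=b}\xi_{vg}=\xi_{v_eb}+o(1)\quad\forall v,e,b,\qquad\sum_{v,g}d_{vg}\xi_{vg}\le1/k^2+o(1).\tag{9}$$

*Step 2: The label distributions are spread out.* Consider the game in which a verifier draws $v$ and $e$ as in Section 5.1, sends $v$ to one prover and sends $v_e$ to the other. They answer with labels $g$ and $b$. They win if $g$ satisfies all $k$ clauses and $g_e=b$.

For $k=1$, a deterministic strategy of the second prover is an assignment. It falsifies at least a tenth of the clauses, and on each of them the provers lose with probability at least $1/3$. The value is thus at most $29/30$. By (F2), the value for general $k$ is at most $\epsilon_k$.

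Let the provers draw their answers independently from $\xi_v$ and $\xi_{v_e}$. By (9), they have $g_e=b$ with probability $\sum_u\omega_u\|\xi_u\|^2+o(1)$, where the norm is Euclidean. The probability that $g$ falsifies some clause is at most $k\sum_{v,g}d_{vg}\xi_{vg}\le1/k+o(1)$. Therefore,

$$\sum_u\omega_u\|\xi_u\|^2\le\chi_k+o(1).\tag{10}$$

*Step 3: The loss in Network 1.* Since $W_i\ge\mathbb E[Y_i-C]^+$, Lemma 1 gives

$$L_i\ge\mathbb E|Y_i-C|\ge\sqrt{2/\pi}\,\sigma_i(X)-1.$$

On a test leg, we have $\sigma_{uS}^2(X)\ge(r_{uS}-o(1))H$, where $r_{uS}=r_0+(r_1-r_0)\sum_{b\in S}\xi_{ub}$. Under $\Pr(S)$, the labels belong to $S$ independently with probability $\delta$. Hence $r_{uS}$ has mean $\bar r$ and standard deviation at most $\|\xi_u\|$. Using $\sqrt r\ge\sqrt{\bar r}-|r-\bar r|/\sqrt{\bar r}$, we obtain

$$\bar L_u\ge\sqrt{2H/\pi}\,\big(\sqrt{\bar r}-\|\xi_u\|/\sqrt{\bar r}-o(1)\big).$$

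We average with the weights $\omega_u$. The result follows from (7), (10) and the Cauchy–Schwarz inequality.

*Step 4: The loss in Network 2.* Fix $u$. Let $Z_b$ be the number of show-ups of the upper carrier of $\xi_{ub}$, and let $\tilde Z_b$ be a median of $Z_b$. Form a random set $S^*$ by including $b$ when $Z_b>\tilde Z_b$ and excluding it when $Z_b<\tilde Z_b$. Break ties with independent coins so that each inclusion has probability $1/2$.

The set $S^*$ is uniform. It is independent of the show-ups of the lower carriers and the local products. On every outcome, at least $[Y_{uS^*}-C]^+$ passengers on the test legs of $u$ are denied, so $2\bar W_u\ge\mathbb EY_{uS^*}-C$. It follows that

$$\bar L_u\ge\mathbb EY_{uS^*}-\sum_S\Pr(S)M_{uS}(X)=\sum_b\mathbb E\big\{Z_b\big(\mathbf 1(b\in S^*)-\tfrac12\big)\big\}=\tfrac12\sum_b\mathbb E|Z_b-\tilde Z_b|.$$

The variance of $Z_b$ is $r_0H(\xi_{ub}+o(1))$, so Lemma 1 gives

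$$\bar L_u\ge\sqrt{r_0H/(2\pi)}\,\Big(\sum_b\sqrt{\xi_{ub}}-o(1)\Big).$$

Hölder's inequality gives $1=\sum_b\xi_{ub}\le(\sum_b\sqrt{\xi_{ub}})^{2/3}\|\xi_u\|^{2/3}$, so $\sum_b\sqrt{\xi_{ub}}\ge1/\|\xi_u\|$. By Jensen's inequality and (10), we have $\sum_u\omega_u/\|\xi_u\|\ge(\chi_k+o(1))^{-1/2}$. The result follows from (7). □

### 5.4 Proof of Propositions 5 and 6

We first choose the constants so that $\alpha B_k>A$. In Network 2, this holds for large $k$ because $B_k\to\infty$. In Network 1,

$$\lim_{k\to\infty}\frac{A}{B_k}=\frac{\delta\sqrt{r_1}+(1-\delta)\sqrt{r_0}}{\sqrt{\delta r_1+(1-\delta)r_0}}.$$

At $\delta=\sqrt{r_0}/(\sqrt{r_0}+\sqrt{r_1})$, the numerator is $2\sqrt{r_0r_1}/(\sqrt{r_0}+\sqrt{r_1})$ and the denominator is $(r_0r_1)^{1/4}$. The ratio is then $K<\alpha$, so a nearby rational $\delta$ and a large $k$ suffice. Fix rationals $A'$ and $B'$ with $A<A'<B'<\alpha B_k$.

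Suppose that $z$ closes the fraction $\alpha$ with polynomial $P$. Take $\Delta$ from Lemma 7, and let $\kappa$ be the smallest perfect square that is at least $\max\{m^8,P(\Delta)\}$. For large $N$, inequality (2) and Lemma 9 give

$$z_{DLP}-z\ge\alpha\,(z_{DLP}-V)\ge B'\sqrt H\qquad\text{whenever }F\text{ is far}.\tag{11}$$

**Tractable bounds.** Take $\lambda=\nu$. If $F$ is satisfiable, then Lemma 8 and (7) give

$$z_{DLP}-z\le z_{DLP}-V\le(A'+1/m)\sqrt H\tag{12}$$

for large $N$. The instance can be built in polynomial time, and $\kappa$ is polynomial in $N$. By (11) and (12), a tractable $z$ distinguishes satisfiable formulas from far formulas. Then (F1) gives P = NP.

**Linear programming relaxations.** Take $\lambda=k^3/\sqrt H$. Since $F$ affects only the fares and penalties, the relaxation uses one polyhedron for all formulas on $N$ variables. Add to it the constraints of (1) and the constraints

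$$L_i\le\sqrt H\quad\forall i,\qquad\bar L_u\le A'\sqrt H\quad\forall u.$$

These constraints are polynomially many and do not depend on $F$. By Lemma 8, the resulting polyhedron $Q$ contains a point for every assignment $x$. At this point, the affine function $1-d(y)/H'$ equals $\mathrm{val}_F(x)$.

We may take $Q$ to be bounded. Indeed, $(y,w)$ is bounded on $Q$, so we can factor out the lineality space and then add one large upper bound on the sum of the slacks.

If $F$ is far, then (7) and (11) show that every point of $Q$ satisfies

$$B'\sqrt H\le z_{DLP}-\mathsf{Prof}(y,w)\le\lambda\,d(y)+(A'+1/m)\sqrt H.$$

For large $N$, it follows that $1-d(y)/H'\le1-(B'-A')/(2k^3)$ on $Q$. By (F3), $Q$ has $2^{N^{\Omega(1)}}$ facets for infinitely many $N$. We added only polynomially many inequalities, and $m$ is polynomial in $N$. The original relaxation therefore has size $2^{m^{\Omega(1)}}$. □

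## 6 Conclusions

We determined how far a tractable method can be guaranteed to tighten the deterministic bound in the model of KTT. With arbitrary penalties, no positive fraction of the gap can be guaranteed unless P = NP. On regular instances, the threshold is $2\rho^{1/4}/(1+\sqrt\rho)$, and a deterministic linear program with variance cuts attains it asymptotically. This threshold tends to zero as $\rho$ grows, so differences in no-show probabilities alone can remove any guarantee, even with additive penalties and short itineraries.

These are worst-case results for large capacities, and we have not tested the cuts at practical capacities. Our hard instances are built around ties among fares, and the itineraries in Proposition 6 become longer as $\alpha$ decreases. The thresholds for single hub networks, and for arbitrary penalties with a fixed itinerary length, remain open.

## A Appendix: Proof of Proposition 4

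Here $O(\cdot)$ hides factors that are polynomial in $\Delta$, and $\kappa$ exceeds a sufficiently large polynomial in $\Delta$. Appendix B of KTT bounds the gap by $\sqrt\kappa$ times a polynomial in $m$, $n$, $\tau$ and $\max_j\theta_j$. Thus $z_{DLP}-V=O(\sqrt\kappa)$.

Define the reduced fares $\bar f_{jt}=f_j-q_{jt}\sum_ia_{ij}\mu_i$ and the affine function

$$R(y)=\sum_{j,t}\big(\kappa p_{jt}[\bar f_{jt}]^+-\bar f_{jt}y_{jt}\big).$$

It is nonnegative when $0\le y\le\kappa p$. We have $\mu_i=0$ outside $I$, and (c) gives $\theta_j\ge\sum_ia_{ij}\mu_i$. Linear programming duality therefore yields $z_{DLP}=\sum_i\mu_iC_i+\kappa\sum_{j,t}p_{jt}[\bar f_{jt}]^+$. Hence, for all $(y,w)$,

$$z_{DLP}-\mathsf{Prof}(y,w)=R(y)+\sum_j\theta_jw_j-\sum_{i\in I}\mu_i(M_i(y)-C_i).\tag{13}$$

In particular, $R(\kappa y^*)=0$, which forces $\bar f_{j\tau}=0$ for $j\in J$. For $i\in I$, let $\beta_i=\mu_i/\gamma_i$. This number lies in $[\Delta^{-2},1-\Delta^{-2}]$.

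**The improvement due to the cuts.** Let $(\hat y,\hat w)$ attain $z_{CUT}$, and write $\hat M_i,\hat\sigma_i,\hat W_i$ for the corresponding values. For $i\in I$, put $\ell_i=\gamma_i\hat W_i-\mu_i(\hat M_i-C_i)$. By (13), property (c) and Proposition 3,

$$R(\hat y)+\sum_{i\in I}\ell_i\le z_{DLP}-z_{CUT}\le z_{DLP}-V=O(\sqrt\kappa).$$

Since $\hat W_i\ge[\hat M_i-C_i]^+$, we have $\ell_i\ge(\gamma_i-\mu_i)\hat W_i$ and $\ell_i\ge\mu_i(C_i-\hat M_i)$. Thus $\hat W_i$ and $|\hat M_i-C_i|$ are $O(\sqrt\kappa)$ for $i\in I$. Then (13) gives $\sum_j\theta_j\hat w_j=O(\sqrt\kappa)$, so $\hat M_i\le C_i+O(\sqrt\kappa)$ on every leg.

For $i\in I$, apply (3) at the grid point nearest to $\beta_i$. Replacing that point by $\beta_i$ changes the right side by $O(1)$, since $h'=-\Phi^{-1}$. Dropping the term $C_i^{-1/2}\hat W_i$ changes the left side by $O(1)$. Lemma 2 gives $s_i(\hat y)\ge K\hat\sigma_i-O(1)$. Hence $\ell_i\ge K\gamma_ih(\beta_i)\hat\sigma_i-O(1)$, and

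$$z_{DLP}-z_{CUT}\ge R(\hat y)+K\sum_{i\in I}\gamma_ih(\beta_i)\hat\sigma_i-O(1).\tag{14}$$

For $i\in I$, we have $\hat\sigma_i^2\ge r_0\hat M_i\ge r_0\kappa/2$. Concavity of $h$ gives $h(\beta_i)\ge2h(1/2)\Delta^{-2}$. Since $I$ is nonempty, (14) proves the claimed lower bound on the gap.

**The acceptance rule.** Let $\eta=\kappa^{-1/8}$, $\kappa'=\lceil\kappa^{3/4}\rceil$ and $\bar y=(1-\eta)\hat y+\eta\kappa y^*$. For $i\in I$, the target load is $T_i=C_i+\hat\sigma_i\Phi^{-1}(\beta_i)$. Note that $|M_i(\bar y)-T_i|=O(\sqrt\kappa)$.

In block $t$, the policy accepts a request for product $j$ with probability $\bar y_{jt}/(\kappa p_{jt})$. It thus sells this product with probability $\bar y_{jt}/\kappa$ per period.

When $\kappa'$ periods remain, the policy makes one correction. For $i\in I$, let $e_i$ be $T_i$ minus the conditional expectation of $M_i(X)$ under the uncorrected rule. Independence across periods gives $\mathbb E\|e\|^2=O(\kappa)$. If $\|\Gamma e\|_\infty\le\eta\kappa'/\Delta$, the policy adds $(\Gamma e)_j/\kappa'$ to the selling probability of each $j\in J$ in the remaining periods. This is feasible because $\bar y_{j\tau}/\kappa\in[\eta/\Delta,\ p_{j\tau}-\eta/\Delta]$. It makes the conditional expectation of $M_i(X)$ equal to $T_i$. Otherwise, the policy skips the correction.

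When the correction is skipped, $\|e\|$ is at least $\eta\kappa'$ divided by a polynomial in $\Delta$. Therefore,

$$\mathbb E\{\|e\|\,\mathbf 1(\text{skipped})\}=O\big(\kappa/(\eta\kappa')\big)=O(\kappa^{3/8}).$$

The last $\kappa'$ periods contribute a conditional variance of at most $\kappa'$ to $M_i(X)$. We also have $\mathbb E\|X-\bar y\|^2=O(\kappa)$, $\|\bar y-\hat y\|=O(\eta\kappa)$ and $|\sigma_i(X)-\hat\sigma_i|\le|\sigma_i^2(X)-\hat\sigma_i^2|/\hat\sigma_i$. Together, these estimates give

$$\mathbb E|M_i(X)-T_i|=O(\kappa^{3/8}),\qquad\mathbb E|\sigma_i(X)-\hat\sigma_i|=O(\kappa^{3/8})\qquad\forall i\in I.\tag{15}$$

The correction involves only products with zero reduced fare. Hence $R(\mathbb EX)=R(\bar y)=(1-\eta)R(\hat y)$.

**The boarding rule.** On each leg $i\in I$, the policy denies passengers of the designated local product until the leg is within capacity or none remain. This costs at most $\sum_{i\in I}\gamma_i[Y_i-C_i]^+$. It then denies arbitrary passengers on overfull legs, at a cost of at most $\Delta$ per unit of remaining excess.

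The remaining excess on leg $i$ is $[Y_i'-C_i]^+$. Here $Y'_i$ omits the designated local product if $i\in I$, and equals $Y_i$ otherwise. By (a) and (c), the expected load that $\bar y$ assigns to the products counted in $Y'_i$ is at most

$$C_i-\eta\kappa(1-r_1)/\Delta+O(\sqrt\kappa).$$

The mean square distance of $Y'_i$ from this load is $O(\kappa)$. By (8), the expected remaining excess is $O(1/\eta)$.

**The expected profit.** Apply the first part of Lemma 1 conditionally on $X$, then (15), and then the equality case of the second part of Lemma 1. For $i\in I$, this gives

$$\mathbb E[Y_i-C_i]^+=\beta_i(T_i-C_i)+h(\beta_i)\hat\sigma_i+O(\kappa^{3/8}).$$

We substitute the point of the policy into (13) and use $\mu_i=\gamma_i\beta_i$ and (15) to obtain

$$z_{DLP}-V'\le R(\hat y)+\sum_{i\in I}\gamma_ih(\beta_i)\hat\sigma_i+O(\kappa^{3/8}).$$

Since $K\le1$ and $R(\hat y)\ge0$, comparison with (14) proves the first inequality of the proposition. The same estimates hold if $T_i$ is rounded to an integer and $\eta$ is replaced by a rational within a factor of two, so the policy is computable in polynomial time. Finally, $V'\le V$ and the lower bound on the gap give

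$$\frac{z_{DLP}-z_{CUT}}{z_{DLP}-V}\ge K-O(\kappa^{-1/8}).\qquad\square$$
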